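# Anomaly Localization with Unrestricted Switching: The Optimal Cost up to Absolute Constants and the Number of Visits It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system has $K$ components, of which $M$ can be probed at a time. An abnormal component accrues cost until its state is declared, and every declaration must meet false-alarm and miss constraints. Cohen, Zhao and Swami studied this problem with tests that cannot be interrupted, and asked what happens when they can. Existing answers concern a fixed system whose error probabilities tend to zero. We give results that are uniform in $K$, $M$, the priors, the costs and the observation laws. We assume known, mutually absolutely continuous laws and error levels at most $1/8$. Anomalies are independent or exclusive; in the exclusive case, false alarms are measured with all components normal. Let $\beta$ be the smallest miss level.

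First, we determine the optimal cost in closed form up to absolute constants. An open-loop index policy that visits each component at most $\log^*(1/\beta)$ times is within an absolute factor of the optimum. Second, allowing only $r$ visits multiplies the optimal cost in the worst case by $(1/2+o(1))\log^{(r)}(1/\beta)$, as this iterated logarithm grows and the error levels vanish. Third, $\log^*(1/\beta)+O_\varepsilon(1)$ visits suffice for a factor $1+\varepsilon$ when $M=1$, and for a factor $2+\varepsilon$ for every $M$. This number of visits is optimal up to the additive constant.

***Index Terms*—** Anomaly localization, index policy, Sequential Probability Ratio Test (SPRT), limited switching, Hellinger divergence.

## I. Introduction

Suppose that some of $K$ components may be abnormal, and that an abnormal component $k$ costs $c_k$ per unit time until it is declared. A monitor takes noisy samples from at most $M$ components per time slot. It must classify every component with prescribed reliability while keeping the total expected cost small.

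Cohen, Zhao and Swami [1] introduced this problem under the rule that a test, once begun, runs to its end. Their policy runs an SPRT on each component, in decreasing order of prior probability times cost divided by expected sample size. They left open the problem with free switching, and the performance of index policies with several probes. With free switching, the best next action and the best stopping thresholds may depend on all $K$ posterior beliefs. We ask what the optimal cost then is, and how much switching is needed to approach it.

### A. Main Results

The standing assumptions are stated in Section II. They are known observation laws, error levels at most $1/8$, and, in the exclusive model, false alarms measured in the all-normal system.

Theorem 1 gives the optimal cost of every instance up to absolute constants. The formula involves two Hellinger divergences per component and does not involve the miss constraints. Thus the factor $\log(1/\beta)$ in the time needed to clear a normal component can be removed from the cost by switching. A policy with the three features of [1] comes within an absolute factor of the optimum: it uses one SPRT per component, a closed-form index, and a priority list fixed in advance. Each SPRT is paused at a few very rapidly growing levels.

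Theorem 2 gives the sharp worst-case price of allowing only $r$ visits to each component. For every $M$, it is asymptotic to half the $r$-fold logarithm of $1/\beta$, as that logarithm grows and the error levels vanish. The model of [1] can therefore lose a factor $\frac12\log(1/\beta)$, and one return visit reduces this to $\frac12\log\log(1/\beta)$.

Theorem 3 shows that, with one probe, any strategy can be replaced by one that makes $\log^*(1/\beta)+O_\varepsilon(1)$ visits, meets the same error constraints, and costs at most $1+\varepsilon$ times as much. With several probes we obtain the factor $2+\varepsilon$. The theorem also identifies the optimal cost to first order, at fixed error levels, when $K/M\to\infty$ and the components are comparable. It is the value of a linear program over single-component tests.

### B. Applications

In intrusion detection and spectrum scanning, $K$ is often large and each switch is expensive. A limit with $K$ fixed does not describe this regime. The results here apply to it directly, and the policy of Theorem 1 needs very few visits: $\log^*(1/\beta)\le3$ for $\beta\ge10^{-6}$, and $\log^*(1/\beta)\le4$ for $\beta\ge10^{-10^6}$.

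### C. Related Work

The closest work is that of Cohen and Zhao [2], who allow free switching in the independent model. Their closed-loop index policy is asymptotically optimal for a fixed system as the errors vanish, when $M=1$ or all costs are equal. Nonlinear costs are treated in the same limit in [3]. Xing and Fellouris [4] asymptotically minimize the ordered detection times with an SPRT that is set aside at an intermediate lower threshold. Our test is a multilevel version of this idea. Switching costs in the search for a target are studied in [5]. These works do not give guarantees for the present cost that are uniform over systems.

Once the tests are fixed, the problem is one of scheduling. Smith's rule [6] and Gittins-type rules [7] then apply, and a factor 2 is known for preemptive stochastic jobs on parallel machines [8]. Our benchmark also chooses the tests adaptively. We borrow three techniques from this area: comparison with one fast machine [9], relaxing a capacity constraint to hold in expectation [10], [11], and splitting an instance into geometric scales [12].

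Pensia, Jog and Loh [13] characterized the sample complexity of a single fixed-size test through skewed Hellinger divergences, and our quantity $m_k$ is of their type. Iterated-logarithm tradeoffs, obtained from stages that grow like a tower, are known for the number of rounds in best-arm identification [14], [15]. Multipass screening for sparse recovery appears in [16]. Those results concern total sample size rather than the cost accrued by anomalies.

### D. Organization

Section II states the model. Section III describes how separate tests are merged into one strategy. Section IV gives the optimal cost and the index policy, and Section V treats limited visits. Section VI concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

Component $k$ has state $\theta_k\in\{0,1\}$, prior probability $\pi_k\in(0,1)$ of being abnormal, and cost rate $c_k>0$. Put $w_k=\pi_kc_k$. In the *independent model* the states are independent. In the *exclusive model* exactly one of them equals 1.

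Given the states, all samples are independent, and those of component $k$ have density $f_k^{(\theta_k)}$. The two densities are known, distinct and mutually absolutely continuous. Let $L_k(n)$ be the likelihood ratio of $f_k^{(1)}$ to $f_k^{(0)}$ for the first $n$ samples of $k$, and let $\Lambda_k(n)=\log L_k(n)$.

In each slot $t=1,2,\dots$, a strategy samples at most $M$ distinct undeclared components, once each. It may declare any component after any slot or at time 0. It may randomize and may use all past observations. Component $k$ is declared at time $\tau_k$ with decision $\delta_k$. We write $N_k(t)$ for the number of its samples in the first $t$ slots, and $N_k$ for the total.

To treat both models together, set $q_k=\pi_k$ in the independent model and $q_k=0$ in the exclusive model. Let $\mathbf P$ be the law under which the states are independent Bernoulli$(q_k)$. Let $\mathbf P_{k,i}$ be the same law with $\theta_k$ set to $i$. In both models, $\mathbf P_{k,1}$ is the true law given that $k$ is abnormal. The expected cost of a strategy $\mathbf s$ is therefore
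$$J(\mathbf s)=\sum_k w_k\,\mathbf E_{k,1}\tau_k .$$
A strategy is *admissible* if, for every $k$, the time $\tau_k$ is almost surely finite under $\mathbf P_{k,0}$ and $\mathbf P_{k,1}$, and
$$\mathbf P_{k,0}(\delta_k=1)\le\alpha_k,\qquad \mathbf P_{k,1}(\delta_k=0)\le\beta_k. \tag{1}$$
We assume throughout that $0<\alpha_k,\beta_k\le1/8$.

In the independent model, (1) is the constraint of [1], [2]. In the exclusive model, it measures false alarms with all components normal. The policy of [1] meets this constraint, but a strategy that accuses a component purely by elimination does not.

A *visit* to $k$ is a maximal run of consecutive slots in which $k$ is sampled. Let $J_r$ be the infimum of $J$ over admissible strategies that make at most $r$ visits to each component. The strategies of [1] have $r=1$, and $J_\infty$ is the optimal cost with free switching.

Finally, let $\beta=\min_k\beta_k$ and
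$$\ell_1=\log(1/\beta),\qquad \ell_{i+1}=\max\{1,\log\ell_i\},\qquad \log^*(1/\beta)=\min\{i:\ell_i=1\}.$$

## III. Decoupling of Scheduling and Testing

A *plan* for component $k$ is an almost surely terminating test that uses only the samples of $k$ and private randomness. It consists of stages, each of which samples up to a stopping time, followed by a declaration. Before a stage begins, the plan gives it a nonnegative *date*. Dates are nondecreasing, and the declaration receives a final date $\Gamma_k$ that is at least as large. Dates serve only as priorities. Let $A_k(t)$ be the number of samples in stages dated at most $t$, and let $\bar A_k(t)=\mathbf EA_k(t)$.

Given one plan per component, the *merged strategy* assigns each free probe to the waiting stage with the smallest date. Empty stages are skipped, and no stage is interrupted. A component is declared as soon as its last stage ends. It thus receives at most as many visits as its plan has stages.

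Define
$$V=\inf\Big\{\sum_k w_k\mathbf E_{k,1}\Gamma_k\ :\ \text{each plan meets (1)},\ N_k\le\Gamma_k,\ \sum_k\bar A_k(t)\le Mt\ \ \forall t\ge0\Big\}. \tag{2}$$
This is an infinite-dimensional linear program in the laws of the plans. The components interact only through its last constraint.

**Lemma 1.** *The merged strategy satisfies*
$$\mathbf E_{k,1}\tau_k\le \mathbf E_{k,1}N_k+\frac1M\,\mathbf E_{k,1}\sum_{j\ne k}\bar A_j(\Gamma_k). \tag{3}$$
*Moreover, $V\le J_\infty\le2V$.*

*Proof:* See Appendix A.

A merged strategy has the same error probabilities for $k$ whatever the other states are. Consequently Theorems 1, 2 and 3(ii) below remain true if (1) is required under every configuration of the other components.

## IV. The Optimal Cost and an Index Policy

Let $a_k=\log(1/\alpha_k)>2$ and $H_k(p)=1-\int (f_k^{(1)})^{1-p}(f_k^{(0)})^{p}$. Define
$$u_k=\frac1{H_k(1/2)},\qquad m_k=\frac1{H_k(1/a_k)},\qquad n_k=u_k+q_km_k .$$
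Up to constants, $u_k$ is the time needed to screen component $k$, and $m_k$ is the time needed to confirm an anomaly in it. For a positive vector $\mu$, put $F(\mu)=\sum_{j,k}\min\{w_j\mu_k,w_k\mu_j\}$, where the sum is over all ordered pairs, including $j=k$. The quantity that describes the optimal cost is
$$\Psi=S+\frac{F(n)}M,\qquad S=\sum_kw_km_k. \tag{4}$$

### A. A Paused SPRT for Each Component

Fix $r\ge1$ and define the levels
$$x_1=\ell_r+\log\ell_r+4,\qquad x_{i+1}=e^{x_i}/x_i. \tag{5}$$
Component $k$ is tested by the SPRT [17] that declares it abnormal when $\Lambda_k\ge a_k$ and normal when $\Lambda_k\le\log\beta_k$. Stage $i$ continues this SPRT until it ends or $\Lambda_k\le-x_i$. We will see that $x_r\ge\ell_1$, so there are at most $r$ stages.

### B. The Index Policy

Let $v_k(x)$ be the expected number of samples, under $f_k^{(0)}$, until $\Lambda_k\le-x$. Put
$$\mu_k^*=(1-q_k)v_k(x_1)+3q_km_k .$$
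We will see that $\mu_k^*\le x_1n_k$. Choose any $\mu$ with $\mu_k^*\le\mu_k\le x_1n_k$.

Sort the components in decreasing order of the index $\pi_kc_k/\mu_k$. Let $d_k=d_k(\mu)$ be the sum of $\mu_j$ over the components up to and including $k$. Give stage 1 of component $k$ the date $d_k$, and give stage $i\ge2$ the date $2^ix_id_k$. Call the merged strategy $\mathbf s_r$. All its priorities are fixed before sampling begins.

**Theorem 1.** *Under the assumptions of Section II, in both models and for all $K$, $M$ and $r$, the strategy $\mathbf s_r$ is admissible, makes at most $r$ visits to each component, and satisfies*
$$\frac{\Psi}{6400}\le J_\infty\le J(\mathbf s_r)\le(\ell_r+13)\,\Psi .$$
*In particular, $J(\mathbf s_r)\le14\Psi$ for $r=\log^*(1/\beta)$.*

*Proof:* See Appendices B and C.

We have not tried to optimize the constants.

### C. Computing the Indices

The choice $\mu_k=x_1n_k$ orders the components by
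$$\frac{\pi_kc_k}{u_k+\pi_km_k}\quad\text{(independent model)},\qquad \frac{\pi_kc_k}{u_k}\quad\text{(exclusive model)}.$$
These indices need at most two integrals per component. For Poisson observations with means $\nu_0$ and $\nu_1$, as in [1],
$$H_k(p)=1-\exp\{\nu_1^{1-p}\nu_0^{p}-(1-p)\nu_1-p\nu_0\}.$$
The priority list is then obtained by sorting $rK$ numbers.

## V. A Limited Number of Visits

### A. The Price of $r$ Visits

The factor $\ell_r$ in Theorem 1 cannot be avoided, and its best coefficient is $1/2$.

**Theorem 2.** *For every $\varepsilon>0$ there are $\xi>0$ and $\ell_0$ such that the following hold, under the assumptions of Section II, in both models and for all $M$ and $r$.*

*(i) If all $\alpha_k,\beta_k\le\xi$ and $\ell_r\ge\ell_0$, then with $\mu=\mu^*$,*
$$J_r\le J(\mathbf s_r)\le(\tfrac12+\varepsilon)\,\ell_r\,J_\infty .$$

*(ii) For any $\alpha,\beta\le\xi$ with $\ell_r\ge\ell_0$, there is an instance with $\alpha_k=\alpha$ and $\beta_k=\beta$ for all $k$ in which*
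$$J_r\ge(\tfrac12-\varepsilon)\,\ell_r\,J_\infty .$$

*Proof:* See Appendix D.

### B. The Number of Visits Needed for Near-Optimality

**Theorem 3.** *For every $\varepsilon>0$ there are constants $r_0$ and $C$, depending only on $\varepsilon$, with the following property. Under the assumptions of Section II, in both models, let $r\ge\log^*(1/\beta)+r_0$.*

*(i) If $M=1$, then $J_r\le(1+\varepsilon)J_\infty$.*

*(ii) For every $M$,*
$$V\le J_\infty\le J_r\le(1+\varepsilon)V+\min\{V,CS\}.$$

*Proof:* See Appendix E.

Since $F(n)\ge K^2\min_kw_k$, Theorem 1 gives $S/J_\infty=O(M/K)$ whenever the $m_k$ and the ratios $w_j/w_k$ stay bounded. In that case part (ii) gives $J_\infty\sim V$ as $K/M\to\infty$, with no need for the errors to vanish.

**Corollary 1.** *Fix $\rho>1$ if $M=1$, and $\rho>2$ otherwise. The least $r$ for which $J_r\le\rho J_\infty$ in all instances of Section II with $M$ probes and $\min_k\beta_k=\beta$ is $\log^*(1/\beta)+O_\rho(1)$.*

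*Proof:* Theorem 3 gives the upper bound. If $\log^*(1/\beta)-r$ exceeds a large enough constant, then $\ell_r>\max\{\ell_0,4\rho,\log(1/\xi)\}$, where $\xi,\ell_0$ are those of Theorem 2 for $\varepsilon=1/4$. Theorem 2(ii) then gives an instance with $J_r>\rho J_\infty$. ∎

## VI. Conclusion

For known observation laws, the optimal cost with free switching is (4) up to absolute constants. Separate SPRTs and a predetermined index order achieve it to within such a constant, for any number of probes, once each component may be visited $\log^*(1/\beta)$ times. With one probe, a bounded number of further visits closes the gap to any fixed accuracy.

The constants of Theorem 1 are large, and the strategies of Theorem 3 are not shown to be efficiently computable. We have not proved the factor $1+\varepsilon$ for every instance with $M\ge2$. Composite hypotheses, and identification by elimination in the exclusive model, are not covered.

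## VII. Appendix

We first record some basic bounds. When one component is fixed, we drop its subscript and write $\mathbf P_i$ for $\mathbf P_{k,i}$. Note that $u,m\ge1$. The function $H$ is concave with $H(1)=0$, so $u\le2m$.

For $x>0$, let $\sigma^+(x)$ and $\sigma^-(x)$ be the first $n$ with $\Lambda(n)\ge x$ and with $\Lambda(n)\le-x$, respectively. The maximal inequality for nonnegative martingales gives
$$\mathbf P_0(\sigma^+(x)<\infty)\le e^{-x},\qquad \mathbf P_1(\sigma^-(x)<\infty)\le e^{-x}. \tag{6}$$
Markov's inequality for $L(\lfloor t\rfloor)^{1/2}$ and $L(\lfloor t\rfloor)^{-1/a}$ gives, for real $t\ge0$,
$$\mathbf P_0(\sigma^-(x)>t)\le e^{1+x/2-t/u},\qquad \mathbf P_1(\sigma^+(x)>t)\le e^{1+x/a-t/m}. \tag{7}$$
Integrating these tails, and using the strong Markov property for the last bound, we get
$$v(x)\le(2+x/2)u,\qquad \mathbf E_1\sigma^+(x)\le(2+x/a)m,\qquad v(x')\le\lceil x'/x\rceil v(x). \tag{8}$$
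Since $x_1\ge5$, this shows that $\mu_k^*\le x_1n_k$.

For any positive $\mu$, the definition of $d_k=d_k(\mu)$ gives
$$\sum_{j:\,d_j\le t}\mu_j\le t,\qquad \sum_kw_k(d_k-\mu_k)\le\tfrac12F(\mu),\qquad \sum_kw_kd_k\le F(\mu). \tag{9}$$
The last two hold because $w_k\mu_j\le w_j\mu_k$ when $j$ precedes $k$.

### A. Proof of Lemma 1

We claim that in every slot, no running stage has a larger date than any waiting stage. This holds in the first slot. At a slot boundary, the number of newly presented stages is at most the number of freed probes. If nothing was waiting, nothing waits afterwards. Otherwise, let $z$ be the smallest date that was waiting. Continuing stages have dates at most $z$, and every new stage dated below $z$ receives a probe. The stages that start have the smallest available dates. The claim follows by induction.

Hence, in each slot up to $\tau_k$ in which $k$ is not sampled, $M$ other components are sampled in stages dated at most $\Gamma_k$. This gives
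$$\tau_k\le N_k+\frac1M\sum_{j\ne k}A_j(\Gamma_k).$$
Under $\mathbf P_{k,1}$, the other plans are independent of $\Gamma_k$ and have the same law as under $\mathbf P$. This proves (3). Applying (3) to plans feasible for (2) gives $J_\infty\le2V$.

Conversely, let $\mathbf s$ be admissible. The plan for $k$ runs a private copy of $\mathbf s$ on the real samples of $k$, and simulates the other components under $\mathbf P$. Each sample of $k$ is one stage, dated by its slot in the copy, and $\Gamma_k$ is the copy's $\tau_k$. These plans are feasible for (2) and have value $J(\mathbf s)$. Thus $V\le J_\infty$. ∎

### B. Proof of Theorem 1: The Upper Bound

***Step 1:*** *The levels.* Let $\psi(z)=z+\log z+4$. For $z\ge1$ we have $\psi(z)\le2z+3\le5z$, so
$$e^{\psi(z)}/\psi(z)\ge e^4e^z/5\ge\psi(e^z).$$
Since $e^{\ell_{j+1}}\ge\ell_j$, induction gives $x_i\ge\psi(\ell_{r-i+1})$ for $i\le r$. Thus $x_r\ge\ell_1$, and there are at most $r$ stages. Admissibility follows from (6) and (7).

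Also $x_{i+1}\ge4x_i$, because $x_i\ge5$. Therefore
$$\sum_{i\ge2}2^ix_ie^{-x_{i-1}}=\sum_{i\ge2}\frac{2^i}{x_{i-1}}\le\frac8{x_1}. \tag{10}$$

***Step 2:*** *The cost.* By (8), $\mathbf E_{k,1}N_k\le3m_k$. Under $\mathbf P$, stage 1 of component $j$ has mean length at most $\mu_j$, and stage $i\ge2$ has mean length at most $2x_i\mu_j/x_1$. By (9), the stages with $i\ge2$ dated at most $t$ have total mean length at most
$$\sum_{i\ge2}\frac{2x_i}{x_1}\cdot\frac{t}{2^ix_i}=\frac t{x_1}.$$
It follows that
$$\sum_{j\ne k}\bar A_j(d_k)\le d_k-\mu_k+\frac{d_k}{x_1},\qquad \sum_j\bar A_j(t)\le\frac65t .$$
By (6), an abnormal component reaches stage $i\ge2$ with probability at most $e^{-x_{i-1}}$. Now (3) and (10) give
$$\mathbf E_{k,1}\tau_k\le3m_k+\frac1M\Big(d_k-\mu_k+\frac{11d_k}{x_1}\Big).$$
Sum with weights $w_k$, and use (9) and $F(\mu)\le x_1F(n)$:
$$J(\mathbf s_r)\le\frac{F(\mu)}{2M}+11\Psi\le\Big(\frac{x_1}2+11\Big)\Psi\le(\ell_r+13)\Psi. \tag{11}$$
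∎

### C. Proof of Theorem 1: The Lower Bound

Fix an admissible strategy $\mathbf s$. For integers $t\ge0$, put $z_k(t)=\mathbf P_{k,1}(\tau_k>t)$.

***Step 1:*** *From sample sizes to cost.*

**Lemma 2.** *Let $\mu$ be a positive vector and let $g\ge0$ be integrable on $(0,1)$. Suppose that $\mathbf EN_k(t)\ge\mu_k\int_{z_k(t)}^1g$ for all $k$ and $t$. Then*
$$J(\mathbf s)\ge\frac{F(\mu)}{2M}\int_0^1\!\!\int_0^1\min\{g(y),g(z)\}\,dy\,dz .$$

*Proof:* Let $t_k(z)=\min\{t:z_k(t)\le z\}$, so that $\mathbf E_{k,1}\tau_k=\int_0^1t_k(y)\,dy$. For each $t$,
$$Mt\ge\sum_j\mathbf EN_j(t)\ge\sum_j\mu_j\int_0^1g(z)\mathbf 1\{t_j(z)\le t\}\,dz .$$
Set $t=t_k(y)$, integrate over $y$, and sum with weights $w_k$:
$$MJ(\mathbf s)\ge\sum_{j,k}\int_0^1\!\!\int_0^1 w_k\mu_j\,g(z)\mathbf 1\{t_j(z)\le t_k(y)\}\,dy\,dz .$$
Bound $w_k\mu_jg(z)$ below by $\min\{w_k\mu_j,w_j\mu_k\}\min\{g(y),g(z)\}$. This expression is unchanged when $(j,z)$ and $(k,y)$ are exchanged, and the two corresponding indicators sum to at least 1. ∎

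***Step 2:*** *Sample sizes for one component.* Fix $k$ and $t$. Write $N=N_k(t)$, $z=z_k(t)$ and $\mathcal A=\{\tau_k\le t,\ \delta_k=1\}$. By (1),
$$\mathbf P_0(\mathcal A)\le\alpha_k,\qquad \mathbf P_1(\mathcal A^c)\le z+\beta_k .$$

Let $\mathcal G_n$ be generated by the randomization, the entire sample sequences of the other components, and the first $n$ samples of $k$. This information lets one run the strategy until it asks for sample $n+1$ of $k$. Hence $N$ is a bounded stopping time and $\mathcal A\in\mathcal G_N$. The likelihood ratio on $\mathcal G_n$ is $L(n)$.

For $\mathcal B\in\mathcal G_n$ and $0<p<1$, Jensen's inequality on $\mathcal B$ and on $\mathcal B^c$ gives
$$1-nH(p)\le\mathbf E_0L(n)^{1-p}\le\mathbf P_1(\mathcal B)^{1-p}\mathbf P_0(\mathcal B)^p+\mathbf P_1(\mathcal B^c)^{1-p}\mathbf P_0(\mathcal B^c)^p. \tag{12}$$
Take $p=1/a$ and $\mathcal B=\mathcal A\cap\{N\le n\}$, and put $b=\mathbf P_1(\mathcal B)$. Then
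$$n/m\ge1-b^{1-1/a}/e-(1-b)^{1-1/a}. \tag{13}$$

Now suppose $z\le1/8$. For $n=\lfloor4\mathbf E_1N\rfloor$, Markov's inequality gives $b\ge1/2$. The right side of (13) is then at least
$$1-\sqrt b/e-\sqrt{1-b}\ge1-(1+1/e)/\sqrt2>1/32 .$$
Hence $\mathbf E_1N\ge m/128$.

Next take $n=\lfloor8\mathbf E_0N\rfloor$, $p=1/2$ and $\mathcal B=\mathcal A^c\cap\{N\le n\}$. Then $\mathbf P_0(\mathcal B)\ge3/4$ and $\mathbf P_1(\mathcal B)\le1/4$, so the right side of (12) is at most $\sqrt3/2<7/8$. Hence $\mathbf E_0N\ge u/64$.

We have $\mathbf EN=(1-q)\mathbf E_0N+q\mathbf E_1N$ and $n_k\le(1-q)u+3qm$. Thus $\mathbf EN\ge n_k/384$ whenever $z\le1/8$.

***Step 3:*** *Conclusion.* Apply Lemma 2 with $\mu=n$ and $g=\frac1{48}\mathbf 1_{(0,1/8)}$. It gives $J(\mathbf s)\ge F(n)/(6144M)$. Since $\tau_k\ge N_k(t)$, Step 2 with large $t$ also gives $J(\mathbf s)\ge S/128$. Therefore $\Psi\le6272\,J(\mathbf s)$. ∎

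### D. Proof of Theorem 2

***Step 1:*** *A sharper bound on sample sizes.* Fix a small $\gamma>0$. Keep the notation of Appendix C, and write $x=x_1$ and $z'=\max\{z,\gamma\}$. We show that if $\xi$ is small and $x$ is large, in terms of $\gamma$ only, then
$$z\le1-\gamma\quad\Longrightarrow\quad\mathbf EN\ge(1-\gamma)\frac{\mu_k^*}{x}\log\frac1{z'}. \tag{14}$$

Take $n=\lfloor4\mathbf E_1N/\gamma\rfloor$ in (13). If $\xi\le\gamma/2$, then $b\ge\gamma/4$. Using $y^{1-p}\le y+p$, we get, for small $\xi$,
$$n/m\ge(1-1/e)\gamma/4-2/a\ge\gamma/8 .$$
So for large $x$,
$$\mathbf E_1N\ge\gamma^2m/32\ge(3m/x)\log(1/z'). \tag{15}$$

Next put $X=\min\{-\Lambda(N),\log x\}$. Since $e^{-X}\le L(N)+1/x$, the variable $X$ is $\mathbf P_0$-integrable, and
$$\mathbf E_0[e^{-X};\mathcal A^c]\le z'+\xi+1/x,\qquad \mathbf E_0[e^{-X};\mathcal A]\le2 .$$
Let $p_0=\mathbf P_0(\mathcal A)\le\xi$. Jensen's inequality on these two events gives
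$$\mathbf E_0X\ge(1-p_0)\log\frac{1-p_0}{z'+\xi+1/x}+p_0\log\frac{p_0}2 .$$
As $\xi\to0$ and $x\to\infty$, the right side tends to $\log(1/z')$, uniformly for $z'\in[\gamma,1-\gamma]$.

Run independent copies of the randomized stopping rule $N$ on consecutive portions of one $f^{(0)}$ sequence, until the corresponding values of $X$ sum to at least $x$. The final sum is at most $x+\log x$, and by then the log-likelihood ratio is at most $-x$. Two applications of Wald's identity give
$$v(x)\le\mathbf E_0N\cdot\frac{x+\log x}{\mathbf E_0X}.$$
Thus $\mathbf E_0N\ge(1-\gamma)(v(x)/x)\log(1/z')$ for small $\xi$ and large $x$. With (15), this proves (14).

***Step 2:*** *Proof of (i).* By (14), Lemma 2 applies with $\mu=\mu^*/x_1$ and $g(z)=(1-\gamma)z^{-1}\mathbf 1_{(\gamma,1-\gamma)}(z)$. Its double integral $G_\gamma$ satisfies
$$G_\gamma\to\int_0^1\!\!\int_0^1\frac{dy\,dz}{\max\{y,z\}}=2\qquad(\gamma\to0).$$
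By (11) and Theorem 1,
$$J(\mathbf s_r)\le(x_1/G_\gamma+11\cdot6400)\,J_\infty .$$
Since $x_1/\ell_r\to1$ as $\ell_r\to\infty$, part (i) follows.

***Step 3:*** *The instance for (ii).* Take $K$ identical components with $c_k=1$ and $\pi_k=1/K$. Let the observations be binary, with $f^{(1)}(1)=f^{(0)}(0)=e^\gamma/(1+e^\gamma)$. Then $\Lambda$ has increments $\pm\gamma$. Let $D=-\mathbf E_0\Lambda(1)>0$.

To bound $J_\infty$, use the same SPRT as before, but end stage $i$ at level $-i\gamma$ and give it date $i$. Wald's identity and (8) give $\bar A_j(i)\le(i+1)\gamma/D+3m/K$. By (6), $\mathbf E_1\Gamma\le\sum_{i\ge0}e^{-i\gamma}\le1+1/\gamma$. Lemma 1 now gives
$$J_\infty\le\frac{(1+2\gamma)K}{MD}+6m. \tag{16}$$

***Step 4:*** *Most components receive a long visit.* By the strong law, there is $C_0\ge0$ such that the event
$$\mathcal E_k=\{\Lambda_k(n)\ge-(1+\gamma)Dn-C_0\ \text{ for all }n\}$$
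has $\mathbf P_{k,0}$-probability at least $1-\gamma$. Define
$$h_0=0,\qquad h_1=\Big\lfloor\frac{\ell_r}{(1+3\gamma)D}\Big\rfloor,\qquad h_{i+1}=\big\lceil e^{(1+2\gamma)Dh_i}\big\rceil,$$
$$\omega_1=h_1,\qquad \omega_i=(h_i-h_{i-1})\,e^{-(1+\gamma)Dh_{i-1}-C_0}\quad(i\ge2).$$
Let $\ell_r>1$ be large in terms of $\gamma$. Then, for all $i\ge1$,
$$h_{i+1}\ge2h_i,\qquad \omega_{i+1}\ge h_i^2,\qquad (1+3\gamma)Dh_{i+1}\le e^{(1+3\gamma)Dh_i}.$$
Since $\ell_j=e^{\ell_{j+1}}$ for $j<r$, it follows that
$$(1+3\gamma)Dh_r\le\ell_1,\qquad \sum_i\frac1{\omega_i}\le\frac{1+\gamma}{h_1}. \tag{17}$$

Fix an admissible strategy with at most $r$ visits. Call $k$ *good* if $\theta_k=0$, the event $\mathcal E_k$ occurs, and $N_k>h_r$. A change of measure at $N_k$, together with (17), gives for large $\ell_r$
$$\mathbf P_{k,0}(\mathcal E_k,\ N_k\le h_r,\ \delta_k=0)\le\beta e^{(1+\gamma)Dh_r+C_0}\le e^{C_0-2\gamma Dh_r}\le\gamma .$$
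If $\alpha\le\gamma$ and $K\ge1/\gamma$, each component is therefore good with $\mathbf P$-probability at least $1-4\gamma$.

The *type* of a good component is the least $i\le r$ such that its first $i$ visits contain more than $h_i$ samples. Its $i$th visit is preceded by at most $h_{i-1}$ of its own samples and has length greater than $h_i-h_{i-1}$. Let $B_k$ be the number of slots before this visit begins. Let $K_i$ be the number of components of type $i$.

***Step 5:*** *Proof of (ii).* At most $M$ visits overlap. Hence
$$\sum_{k\text{ of type }i}B_k\ge(h_i-h_{i-1})\sum_{j=0}^{K_i-1}\lfloor j/M\rfloor\ge(h_i-h_{i-1})\frac{(K_i-M)_+^2}{2M}.$$
A change of measure at each time $t$ gives
$$J=\frac1K\sum_{k}\sum_{t\ge0}\mathbf E_{k,0}\big[L_k(N_k(t));\tau_k>t\big]\ge\frac1K\,\mathbf E\sum_{k\text{ good}}\ \sum_{0\le t<B_k}L_k(N_k(t)).$$
In the last sum, the likelihood ratio equals 1 for type 1. It is at least $e^{-(1+\gamma)Dh_{i-1}-C_0}$ for type $i\ge2$. By Cauchy–Schwarz, (17) and Jensen's inequality,
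$$J\ge\frac1{2MK}\mathbf E\sum_{i=1}^r\omega_i(K_i-M)_+^2\ge\frac{h_1\,\big((1-4\gamma)K-rM\big)_+^2}{2MK(1+\gamma)} .$$
Together with (16), this gives
$$\liminf_{K\to\infty}\frac{J_r}{J_\infty}\ge\frac{(1-4\gamma)^2Dh_1}{2(1+\gamma)(1+2\gamma)} .$$
For small $\gamma$ and then large $\ell_r$, the right side exceeds $(\frac12-\varepsilon)\ell_r$. ∎

### E. Proof of Theorem 3

We imitate a given plan or strategy, called the *reader*, by drawing its samples ahead of time in a bounded number of chunks. A component that looks normal is removed from the imitation and finished by a slow paused SPRT.

Fix small $\eta,\lambda>0$ and put $\kappa=4+\log(1/\eta)$. The symbol $C_\eta$ denotes constants that depend only on $\eta$. In this appendix $d_k=d_k(n)$, and the levels $x_i$ follow the recursion in (5) with $x_1=5$.

***Step 1:*** *Chunks.* Let $Z_k$ be the first $n$ at which $L_k(n)\le\eta$ (a low exit) or $L_k(n)\ge1/(\eta\alpha_k)$ (a high exit). By (8),
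$$\mathbf E_0Z_k\le\kappa u_k,\qquad \mathbf E_1Z_k\le\kappa m_k .$$

Divide the first $Z_k$ samples into chunks. There are $\lceil\lambda^{-2}\rceil$ chunks of length $\lceil\lambda u_k\rceil$, then $\lceil\lambda^{-2}\rceil$ chunks of length $\lceil\lambda m_k\rceil$, and then one chunk containing the rest. The sequence is cut off at $Z_k$.

Let $W_k$ be the length of the longest chunk minus one. It depends only on the sample sequence of $k$, and it satisfies both
$$W_k\le\lambda u_k+(Z_k-u_k/\lambda)_+\qquad\text{and}\qquad W_k\le2\lambda m_k+(Z_k-m_k/\lambda)_+ .$$
Use the first bound under $\mathbf P_0$ and the second under $\mathbf P_1$. The tails (7) give
$$\mathbf EW_k\le C_\eta\lambda n_k,\qquad \mathbf E_{k,1}W_k\le C_\eta\lambda m_k. \tag{18}$$

***Step 2:*** *Declarations and deferral.* An independent coin *defers* component $k$ at date 0 with probability $2\eta$. Otherwise the reader consumes the samples of $k$ one at a time. The next chunk is drawn only when the reader asks for a sample and none is stored. Component $k$ leaves the imitation in one of three ways:

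- If the reader declares $k$ before consuming sample $Z_k$, that declaration is adopted.
- If the reader consumes sample $Z_k$ and the exit is high, $k$ is declared abnormal.
- If the reader consumes sample $Z_k$ and the exit is low, $k$ is deferred.

A deferred component is tested on fresh samples by a new paused SPRT, with error levels $\eta\alpha_k,\eta\beta_k$ and pause levels $x_i$. Its stage $i$ is dated $2^ix_id_k/(M\sqrt\eta)$ after the date of deferral.

By Appendix B, Step 1, this test has at most $\log^*(1/\beta)+\lceil\log(1/\eta)\rceil$ stages. So each component receives at most $\log^*(1/\beta)+r_0$ visits, where $r_0$ depends only on $\eta$ and $\lambda$.

Suppose the reader meets (1) for $k$, given that the coin does not defer $k$. By (6), the new error probabilities are at most
$$(1-2\eta)\alpha_k+\eta\alpha_k+\eta\alpha_k=\alpha_k\qquad\text{and}\qquad(1-2\eta)\beta_k+\eta\beta_k\le\beta_k .$$

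We need two estimates for deferred tests.

(a) An abnormal component is deferred with probability at most $3\eta$. By (8) and (10), under $\mathbf P_{k,1}$ deferral adds at most $3\eta\kappa m_k$ to the mean sample size of $k$. It adds at most $36\sqrt\eta\,d_k/M$ to its mean final date.

(b) When $j$ is deferred, its likelihood ratio is at most 1, so under $\mathbf P$ it is abnormal with conditional probability at most $q_j$. By (8), its stage $i$ has conditional mean length at most $\kappa x_in_j$. By (9), the deferred stages dated at most $t$ have total mean length at most
$$\sum_{i\ge1}\kappa x_i\frac{M\sqrt\eta\,t}{2^ix_i}=\kappa\sqrt\eta\,Mt .$$

***Step 3:*** *Proof of (ii).* Take as readers plans that are feasible for (2), with value $V'$. Shift all dates of the $k$th reader by $\sqrt\lambda\,d_k/M$. A chunk receives the shifted date of the stage that requests it. A component that leaves the imitation does so at the reader's current shifted date. This defines new plans, whose quantities we mark with primes.

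The chunks of $k$ dated at most $t$ contain at most $A_k(t)+W_k\mathbf 1\{\sqrt\lambda\,d_k\le Mt\}$ samples. By (9), (18) and (b),
$$\sum_k\bar A'_k(t)\le(1+C_\eta\sqrt\lambda+\kappa\sqrt\eta)Mt .$$
All chunks drawn from $k$ contain at most $\min\{N_k+W_k,Z_k\}$ samples. Using $N_k\le\Gamma_k$, (9), (18) and (a), we get
$$\sum_kw_k\mathbf E_{k,1}N_k'\le\min\{V',\kappa S\}+(C_\eta\lambda+3\eta\kappa)S,$$
$$\sum_kw_k\mathbf E_{k,1}\Gamma_k'\le V'+(\sqrt\lambda+36\sqrt\eta)F(n)/M .$$

Substitute these three bounds into (3) and let $V'\downarrow V$. By Theorem 1 and Lemma 1, $S+F(n)/M\le12800\,V$. Choosing first $\eta$ and then $\lambda$ small in terms of $\varepsilon$ proves (ii), with $C=\kappa$.

***Step 4:*** *The construction for (i).* Let $M=1$, and let $\mathbf s$ be admissible with finite cost. Here we keep the dependence between tests, but only among components whose values $d_k$ are comparable.

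Fix a large $R$ and draw $U$ uniformly from $[0,1]$. Group the components into *blocks* according to the interval $[R^{b+U},R^{b+1+U})$, $b\in\mathbb Z$, that contains $d_k$. Let $\Delta_k$ be the left endpoint of that interval. Then
$$\Delta_k\le d_k<R\Delta_k,\qquad \mathbf E\Delta_k\le d_k/\log R. \tag{19}$$

The *main process* treats the nonempty blocks in increasing order. The reader for a block is a new copy of $\mathbf s$, run until all components of that block have left the imitation. It receives real samples from those components as in Step 2. Its other requests are answered with artificial samples, which use no probing time:

- For a component outside the block, or one deferred by its coin, the samples are simulated under $\mathbf P$.
- For a component $j$ whose $Z_j$ real samples have been consumed, they are simulated from the conditional law under $\mathbf P$ given those samples.

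Fix $k$, and condition on $U$ and on its coin not deferring it. Under $\mathbf P_{k,i}$, the sequences offered to its copy for the components $j\ne k$ are independent and have their $\mathbf P$ laws. So, until $k$ leaves, the copy agrees with a run of $\mathbf s$ under $\mathbf P_{k,i}$ on the real samples of $k$. Let $\tau_k$ denote the declaration time in that run. Component $k$ leaves within $\tau_k$ simulated slots, and the error bounds of Step 2 apply.

In particular, the main process ends almost surely under $\mathbf P$. It also does so under each $\mathbf P_{k,i}$, by absolute continuity, since it reads at most $Z_k<\infty$ real samples of $k$.

The *main clock* counts the samples drawn in chunks. A chunk of $j$ that starts at clock value $T$ has date $T+\Delta_j$. If $k$ leaves at clock value $T_k$, it does so at date $T_k+\Delta_k$. Deferrals by the coin keep date 0, and we set $T_k=0$ for them.

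The probe always performs the available chunk or deferred stage with the smallest date, without interruption. A newly created item never has a smaller date than the item just completed, so items are performed in order of date. The deferred tests do not affect the main process.

***Step 5:*** *The cost for (i).* Fix $k$ and take all expectations under $\mathbf P_{k,1}$. If its coin does not defer $k$, then when $k$ leaves, its copy has consumed at most $\tau_k$ samples. Each $j$ in its block then has at most $W_j$ unread samples. Therefore
$$T_k\le\sum_{j:\,d_j<\Delta_k}Z_j+\tau_k+\sum_{j:\,\Delta_j=\Delta_k}W_j .$$
Let $\Gamma_k'$ be the final date of $k$, including its deferred test if there is one. By (9), (18), (19) and (a),
$$\mathbf E_{k,1}\Gamma'_k\le\mathbf E_{k,1}\tau_k+\Big(\frac{\kappa+1}{\log R}+36\sqrt\eta\Big)d_k+C_\eta\lambda(Rd_k+m_k). \tag{20}$$

The actual declaration time $\tau_k'$ is the sum of three sample counts, all from items dated at most $\Gamma_k'$.

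The first is the deferred test of $k$ itself. By (a), its mean is at most $3\eta\kappa m_k$.

The second comes from the deferred tests of other components. Condition on the entire main process and on all samples of $k$. This determines $\Gamma_k'$, and each deferred $j\ne k$ is still abnormal with probability at most $q_j$. By (b), this count has mean at most $\kappa\sqrt\eta\,\mathbf E_{k,1}\Gamma_k'$.

The third comes from chunks. If $k$ is not deferred, it equals $T_k\le\Gamma_k'$. If $k$ is deferred, the last chunk counted starts at a clock value at most $\Gamma_k'$ and belongs to some $j$ with $\Delta_j\le\Gamma_k'$. In both cases the count is at most
$$\Gamma_k'+\mathbf 1\{k\text{ is deferred}\}+\sum_{j:\,\Delta_j\le\Delta_k}W_j+\sum_{j:\,\Delta_k<\Delta_j\le\Gamma_k'}W_j .$$
The first sum has mean at most $C_\eta\lambda(Rd_k+m_k)$. Given $U$, the date $\Gamma_k'$ is independent of the real samples of later blocks. By (9), (18) and (19), the second sum therefore has mean at most $C_\eta\lambda R\,\mathbf E_{k,1}\Gamma_k'$.

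Adding the three counts, and using $m_k\ge1$, gives
$$\mathbf E_{k,1}\tau_k'\le(1+\kappa\sqrt\eta+C_\eta\lambda R)\,\mathbf E_{k,1}\Gamma_k'+C_\eta\lambda(Rd_k+m_k)+3\eta(\kappa+1)m_k. \tag{21}$$

Given $\varepsilon'>0$, choose $\eta$ small, then $R$ large, and then $\lambda$ small, all in terms of $\varepsilon'$ alone. By (20) and (21),
$$\mathbf E_{k,1}\tau_k'\le(1+\varepsilon')\mathbf E_{k,1}\tau_k+\varepsilon'(d_k+m_k).$$
Summing with weights $w_k$ and using (9), the new strategy costs at most $(1+\varepsilon')J(\mathbf s)+\varepsilon'\Psi$. By Theorem 1, this is at most $(1+6401\varepsilon')J(\mathbf s)$. Taking $\varepsilon'=\varepsilon/6401$ and the infimum over $\mathbf s$ proves (i). ∎
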